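# Preconditioning on overlapping decompositions without extra communication volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well a linear system can be preconditioned if no processor may send more numbers to another than it does in the unpreconditioned conjugate gradient iteration. Preconditioners are symmetric positive definite, messages are linear in the data, and local work is unrestricted. For any overlapping decomposition, we show that one round of such messages suffices exactly when the suitably ordered Cholesky factor satisfies a condition which Notay proved sufficient.

We then consider linear finite elements for a plane diffusion problem, on quasi-uniform meshes and a fixed conforming partition into convex subdomains with cross points, the coefficient being constant on each subdomain. The best condition number attainable in one round is asymptotic to $c_*\ln^2(1/h)$, with an explicit constant which equals $16/\pi^4$ on rectangular processor grids. The logarithm disappears if the same volume is spread over enough rounds. Four rounds are necessary and sufficient on rectangular grids, and three if at most three interfaces meet at any vertex.

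**keywords:** parallel computing, preconditioning, domain decomposition, communication lower bounds.

**AMS classification:** 65F08, 65F10, 65N55, 65Y05.

## 1 Introduction

When interface unknowns are stored on all the processors which need them, a conjugate gradient step without preconditioning requires little communication. Apart from the inner products, each processor sends its values at shared nodes once to the other owners of these nodes. Notay [15] gave a sparsity condition under which a factorized preconditioner needs nothing more. Related implementations were developed by Haase, Langer and Meyer [11] and by Haase [10]; see also [13].

These results start from a preconditioner and bound its communication. Here we fix the communication and ask for the best preconditioner. We allow any local computation and any linear encoding of the messages, but each processor may send to each other one only as many numbers as they have nodes in common.

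We first show that Notay's condition is necessary if all messages are sent at once. For two-dimensional diffusion problems on a fixed partition into convex subdomains, this allows us to find the optimal condition number up to a factor $1+o(1)$. It grows like $\ln^2(1/h)$, and the constant is given by a small semidefinite program at each cross point.

We then let the processors send their numbers in several rounds. On a rectangular processor grid the growth remains of order $\ln^2(1/h)$ with two or three rounds, whatever the preconditioner. With four rounds, a bounded condition number is reached without sending one more number.

Upper bounds of order $\ln^2$ are classical for substructuring [3] and hierarchical bases [18]. Brenner and Sung [7] proved matching lower bounds for the Bramble–Pasciak–Schatz and Neumann–Neumann preconditioners, and Brenner and He [6] did so for two methods in three dimensions. These bounds concern particular preconditioners. We know of no earlier bound of this kind for all preconditioners of a given communication cost, nor of an earlier determination of the optimal constant or of the number of rounds.

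Several tools come from elsewhere. The factorization in Theorem 1 is that of the lattice conditional independence models of Andersson and Perlman [1]; what we add is that the message lengths force it. Running a distributed program on a covering graph goes back to Angluin [2]. Our grouping of processors is a variant of the retraction of a plane graph onto a cycle [12]. The sweeps of Section 5 are those of the optimal Schwarz method on strips [14]. That method was extended to partitions with cross points in [9], at the price of communication between all subdomains.

Section 2 defines the communication model and outlines the results. The one-round case and the lower bounds are treated in Section 3, and Section 4 discusses particular partitions and methods. Section 5 constructs the preconditioner with bounded condition number.

## 2 Free implementations of the preconditioning step

We use the notation of [15]. Processor $p$ holds the nodes of $P_p$, where $(P_p)_{p=1,\dots,N}$ is a covering of $[1,n]$. We set
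$$J_i=\{p : i\in P_p\},\qquad m_i=\#J_i .$$
The boolean matrix $\mathcal L$ maps a vector to the list of its restrictions to the $P_p$, and $\Sigma=\mathcal L\mathcal L^t$. Processor $p$ stores a vector $\hat r_p$, and the residual is $r=\mathcal L^t\hat r$. The product by a system matrix $A$ assembled from local contributions needs no communication. For a symmetric positive definite (SPD) preconditioner $B$, the preconditioning step is
$$\hat g=\mathcal L B^{-1}\mathcal L^t\hat r. \tag{2.1}$$
If $B=I$, this is a product by $\Sigma$, for which $p$ sends $\#(P_p\cap P_q)$ numbers to $q$.

A *schedule* with $s$ rounds is a computation of the following form. In each round the processors send real numbers, called *words*, to each other. A word sent by $p$ is a linear function of $\hat r_p$ and of the words received by $p$ in earlier rounds. The output $\hat g_p$ is a linear function of $\hat r_p$ and of all words received by $p$. Thus $\hat g=G\hat r$ for some *transfer matrix* $G$. The schedule *implements* $B$ if $G=\mathcal LB^{-1}\mathcal L^t$.

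If $p$ sends altogether $w_{pq}$ words to $q$, the *excess* of the schedule is
$$\sum_{p\ne q}\max\bigl(0,\ w_{pq}-\#(P_p\cap P_q)\bigr).$$
A schedule with excess zero is called *free*. We denote by $\kappa_s$ the infimum of the spectral condition number $\kappa(B^{-1}A)$ over all SPD matrices $B$ implemented by a free schedule with at most $s$ rounds.

For $B=LL^t$, condition (2.10) of [15] reads
$$\ell_{ij}\neq0\ \Rightarrow\ J_j\subset J_i . \tag{2.2}$$
Theorem 1 shows that this describes all the preconditioners which are free in one round.

The other results concern the following model problem. A bounded Lipschitz polygon $\Omega$ is partitioned into convex polygons $\Omega_p$ with angles less than $\pi$. Two of them meet in a full common side, in a common vertex, or not at all. From now on, *side* means a side common to two subdomains, and a *cross point* is a vertex inside $\Omega$. We assume that there is at least one cross point.

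Let $V\subset H^1_0(\Omega)$ be the space of linear finite elements on a shape regular, quasi-uniform triangulation of mesh size $h$ which resolves the subdomains. Functions are identified with their nodal vectors, and $P_p$ is the set of nodes in $\overline\Omega_p\setminus\partial\Omega$. The matrix $A$ is that of
$$a(u,u)=\sum_p a_p(u,u),\qquad a_p(u,u)=\int_{\Omega_p}\alpha\,|\nabla u|^2 ,$$
where $\alpha$ is a positive constant on each subdomain. The partition and $\alpha$ are fixed, and $h\to0$.

At a cross point $v$, let $e_1,\dots,e_{\nu_v}$ be the sides in cyclic order. Let $\theta_j$ and $\alpha_j$ be the angle and the coefficient between $e_j$ and $e_{j+1}$. Define the symmetric matrix $K_v$ by
$$\xi^tK_v\xi=\sum_j\frac{\alpha_j}{\theta_j}(\xi_{j+1}-\xi_j)^2 ,$$
and, with matrix inequalities understood in the sense of quadratic forms, let
$$\sigma_v=\min\{\operatorname{tr}D : D\text{ diagonal},\ D\ge K_v\},\qquad \omega_v=\sum_j\alpha_j\theta_j .$$
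Theorem 2 states that
$$\kappa_1=(c_*+o(1))\ln^2(1/h),\qquad c_*=\frac1{\pi^2}\max_v\frac{\sigma_v}{\omega_v}. \tag{2.3}$$

For several rounds, two integers matter. Let $\nu$ be the largest number of sides ending at one vertex, boundary vertices included. Next, draw the adjacency graph of the subdomains by joining a point inside each of them to the midpoints of its sides. For each cross point take the length of a shortest cycle which encloses it, and let $\gamma$ be the largest of these lengths. Then $3\le\gamma\le\nu$, and Theorems 2, 3 and 4 give
$$\kappa_s\asymp\ln^2(1/h)\quad\text{for }1\le s<\gamma,\qquad\qquad \kappa_s=O(1)\quad\text{for } s\ge\nu . \tag{2.4}$$

**Remark 1**

On rectangular grids $\gamma=\nu=4$. If at most three sides end at any vertex, $\gamma=\nu=3$. In these cases (2.4) covers every $s$. For irregular partitions with $\gamma<\nu$, we do not know the order of $\kappa_s$ when $\gamma\le s<\nu$.

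**Remark 2**

We do not count local work, the set-up of the preconditioner, or the inner products. Below, $c$ and $C$ are positive constants which may depend on the partition, on $\alpha$ and on the mesh regularity, but not on $h$ or $B$. No uniformity in $N$ is claimed.

## 3 Theoretical results

Throughout, $M=B^{-1}$. The first theorem holds for an arbitrary covering. The implication (c) ⇒ (d) is Notay's.

**THEOREM 1**

*Number the nodes so that $m_i$ is nondecreasing, and let $B=LL^t$ be the Cholesky factorization of an SPD matrix. The following are equivalent.*

*(a) $B$ is implemented by a free schedule with one round.*

*(b) For $p\neq q$, the submatrix $M[P_p,P_q]$ has rank at most $\#(P_p\cap P_q)$.*

*(c) $L$ satisfies (2.2).*

*(d) $\mathcal LM\mathcal L^t=\hat L^{-t}\,\Sigma\,\hat L^{-1}$, where $\hat L$ is block diagonal with blocks $L[P_p,P_p]$.*

**Proof.** In one round, $\hat g_p$ depends on $\hat r_q$ only through the words sent by $q$ to $p$. Hence (a) implies (b). Condition (c) gives $L\mathcal L^t=\mathcal L^t\hat L$, that is $L^{-1}\mathcal L^t=\mathcal L^t\hat L^{-1}$, and (d) follows. Clearly (d) implies (a).

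Assume (b), and give $\mathbb R^n$ the inner product $\langle y,z\rangle=y^tMz$. Let $E_p$ be the space of vectors supported in $P_p$, and $\Pi_p$ the orthogonal projector onto it. Let $E_p'$ and $E_q'$ be the orthogonal complements of $E_p\cap E_q$ in $E_p$ and in $E_q$. The rank of the inner product on $E_p\times E_q$ is $\#(P_p\cap P_q)$ plus its rank on $E_p'\times E_q'$. By (b) the latter is zero, so $\Pi_p$ and $\Pi_q$ commute.

The columns $\ell_j$ of $L$ are orthonormal, since $L^tML=I$. Moreover $\ell_j,\dots,\ell_n$ span the same space as the unit vectors $\mathbf e_j,\dots,\mathbf e_n$. We show by downward induction that $\ell_j\in E_p$ for $p\in J_j$, and that $\ell_j\perp E_q$ for $q\notin J_j$.

Let $p\in J_j$. The vector $\ell_j$ is a multiple of $\mathbf e_j-\sum_{k>j}\langle \mathbf e_j,\ell_k\rangle\ell_k$, and each $\ell_k$ in this sum either lies in $E_p$ or is orthogonal to it. Since $\mathbf e_j\in E_p$, we get $\ell_j\in E_p$.

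Let $q\notin J_j$. By commutativity, $\Pi_q\ell_j$ lies in $E_q$ and in every $E_p$ with $p\in J_j$. It is therefore supported on nodes $k$ with $m_k>m_j$, hence with $k>j$. So it is orthogonal to $\ell_j$, which forces $\Pi_q\ell_j=0$.

This completes the induction, and the first half of the claim is (c). □

We now turn to the model problem. After some finite element estimates (Lemma 1), we deduce (2.3) from Theorem 1. We then prove a weaker algebraic restriction which holds for several rounds (Lemma 2), and from it the lower bound in (2.4).

Write $\|u\|^2=a(u,u)$, and let $|\cdot|_0$ be the norm of $L^2(0,1)$. Let $I_h$ be nodal interpolation. Let $V_I$ consist of the functions of $V$ which vanish on all sides, and let $\mathcal H$ be the $a$-orthogonal projector onto its complement, the discrete harmonic functions. We use three standard estimates for $u\in V$, see [17, Chapters 3 and 4]:
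$$\|I_h(\chi u)\|\le C_\chi\|u\|\quad\text{for any fixed Lipschitz function }\chi, \tag{3.1}$$
$$\max|u|^2\le C\ln(1/h)\,\|u\|^2, \tag{3.2}$$
$$a_p(u,u)\le C\sum_{q\ne p}a_q(u,u)\quad\text{if }u=\mathcal Hu. \tag{3.3}$$
The last one combines the discrete extension theorem in $\Omega_p$ with the trace theorem outside $\Omega_p$, after extending $u$ by zero.

Fix $R$ so that the closed discs of radius $2R$ about the cross points are disjoint, lie in $\Omega$, and meet only the subdomains and sides containing their centres. With polar coordinates $(\rho,\vartheta)$ about a cross point $v$, put
$$\Lambda=\ln(R/h),\qquad \tau=\Lambda^{-1}\ln(R/\rho).$$
The annulus $\mathcal A_v=\{h<\rho<R\}$ corresponds to $0<\tau<1$, and the energy of $u$ in it is
$$\int_0^1\!\!\int_0^{2\pi}\alpha\,\bigl(\Lambda^{-1}u_\tau^2+\Lambda u_\vartheta^2\bigr)\,d\vartheta\,d\tau. \tag{3.4}$$
If $u^{(j)}(\tau)$ is the trace of $u$ on $e_j$, the Cauchy–Schwarz inequality in $\vartheta$ gives
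$$\|u\|^2\ge\Lambda\sum_j\frac{\alpha_j}{\theta_j}\,\bigl|u^{(j+1)}-u^{(j)}\bigr|_0^2 . \tag{3.5}$$

For $\xi\in\mathbb R^{\nu_v}$, let $\Theta_\xi(\vartheta)$ be equal to $\xi_j$ on $e_j$ and affine in between, so that $\int\alpha(\Theta_\xi')^2d\vartheta=\xi^tK_v\xi$. For $\psi\in C_c^\infty(0,1)$ put $F=\psi(\tau)\Theta_\xi(\vartheta)$ and
$$U_v(\psi,\xi)=I_hF.$$
In each subdomain $|\nabla^2F|\le C\|\psi\|_{C^2}|\xi|\rho^{-2}$. If $\psi$ vanishes for $\tau>1-\delta$, then $F$ vanishes for $\rho<h\exp(\delta\Lambda)$, and the usual interpolation estimates give
$$\|F-I_hF\|+\max|F-I_hF|\le C\exp(-\delta\Lambda)\,\|\psi\|_{C^2}|\xi| . \tag{3.6}$$

We also let $\phi_v$ be the interpolant of $\min(1,\max(\tau,0))$, a function whose gradient is at most $2/(\Lambda(h+\rho))$. Then $\phi_v(v)=1$ and $\|\phi_v\|^2\le C/\Lambda$. Using also (3.2), we have
$$|\phi_v-\tau|\le C/\Lambda\ \text{ on }\mathcal A_v,\qquad \|u(v)\phi_v\|\le C\|u\| . \tag{3.7}$$

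By the nodes of a side $e$ we mean those other than its endpoints. Let $V_e$ consist of the discrete harmonic functions which vanish at all interface nodes except the nodes of $e$. If $w\in V$ vanishes at the cross points, then $\mathcal Hw=\sum_ew_e$ with unique $w_e\in V_e$.

**Lemma 1**

*If $w\in V$ vanishes at the cross points, then*
$$\|w_e\|^2\le C\Bigl(\|w\|^2+\sum_v\int_{\mathcal A_v}w^2\rho^{-2}\Bigr).$$

**Proof.** Let $d$ be the distance to $e$, $d_0$ the distance to its endpoints, and $d'$ the distance to the union of $\partial\Omega$ and the other sides. Then $d+d'\ge cd_0$. Put $\chi=d'/(d+d')$, with $\chi=0$ at the endpoints, so that $w_e=\mathcal HI_h(\chi w)$. The oscillation of $\chi$ on a triangle is at most $Ch/(h+d_0)$. An inverse estimate on each triangle therefore gives
$$\|I_h(\chi w)\|^2\le C\|w\|^2+C\int_\Omega w^2(h+d_0)^{-2}.$$
An endpoint on $\partial\Omega$ contributes at most $C\|w\|^2$, by Hardy's inequality. For an endpoint which is a cross point $v$, the region $\rho>R$ is handled by Friedrichs' inequality. In the region $\rho<h$ we have $|w|\le C\|w\|$, because $w(v)=0$ and $|\nabla w|\le C\|w\|/h$. □

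**THEOREM 2**

*For the model problem, $\kappa_1/\ln^2(1/h)\to c_*$ as $h\to0$.*

**Proof.** *Lower bound.* Let $B$ be free in one round, and scale it so that $A\le B\le\kappa A$ with $\kappa=\kappa(B^{-1}A)$. By Theorem 1, $u^tBu=\sum_i(\ell_i^tu)^2$ with $L$ satisfying (2.2). Given the interface values of $u$, we can choose its interior values so that the terms with $m_i=1$ vanish, and this does not affect the other terms. The minimum of $u^tBu$ over the interior values is therefore
$$b(u)=\sum_{m_i>1}(\ell_i^tu)^2 .$$
If $i$ is a node of a side, $\ell_i$ is supported on that closed side. If $i$ is a cross point, $\ell_i$ is supported on cross points. Hence, for a fixed cross point $v$ and a fixed nonzero $\psi\in C_c^\infty(0,1)$,
$$b\bigl(U_v(\psi,\xi)\bigr)=\xi^tD\xi\qquad\text{with } D \text{ diagonal}.$$

Since $B\ge A$, (3.5) and (3.6) give $D+o(1)I\ge\Lambda|\psi|_0^2K_v$. Thus $\operatorname{tr}D\ge\Lambda|\psi|_0^2\sigma_v-o(1)$. On the other hand, with $\mathbf 1=(1,\dots,1)^t$, (3.4) and (3.6) give
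$$\operatorname{tr}D=b\bigl(U_v(\psi,\mathbf 1)\bigr)\le\kappa\,\|U_v(\psi,\mathbf 1)\|^2=\kappa\,\Lambda^{-1}\bigl(\omega_v|\psi'|_0^2+o(1)\bigr).$$
The error terms do not depend on $B$. As the supremum of $|\psi|_0^2/|\psi'|_0^2$ is $\pi^{-2}$, we obtain $\liminf\kappa_1/\Lambda^2\ge c_*$.

*Construction of a preconditioner.* Fix $0<\varepsilon<1$. The embedding of $H_0^1(0,1)$ in $L^2(0,1)$ is compact, and $C_c^\infty(0,1)$ is dense in $L^2(0,1)$. There are therefore finitely many $L^2$-orthonormal functions $\psi_k\in C_c^\infty(0,1)$ such that the $L^2$ projector $Q$ onto their span satisfies
$$|f-Qf|_0\le\varepsilon|f'|_0\qquad\text{for all } f\in H^1_0(0,1).$$
Let $D_v=\operatorname{diag}(d_{vj})$ attain $\sigma_v$; its diagonal entries are positive. Put $z_{vjk}=\mathcal HU_v(\psi_k,\mathbf e_j)\in V_{e_j}$. For a subspace $W$ with basis matrix $Z$, let $M_W=Z(Z^tAZ)^{-1}Z^t$. Define
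$$M=\varepsilon\sum_WM_W+\sum_{v,j,k}\frac{z_{vjk}z_{vjk}^t}{\Lambda\,d_{vj}}, \tag{3.8}$$
where $W$ runs over $V_I$, the spaces $V_e$ and the lines $\mathbb R\phi_v$. These spaces span $V$, so $M$ is SPD.

This preconditioner is free in one round. Indeed, if $z$ is supported on nodes $i$ with $J_i\subset J$, the product by $zz^t$ requires only that the processors in $J$ send each other their contributions to $z^tr$. The terms of (3.8) belonging to a side $e$ add up to a semidefinite matrix with range in $V_e$. This is a sum of at most $\dim V_e$ matrices $zz^t$, with $J$ consisting of the two owners of $e$. Each $\phi_v$ costs one word per ordered pair of owners of $v$, and $M_{V_I}$ is local.

By the additive Schwarz lemma [17, Chapter 2], $u^tBu$ is the minimum of
$$\varepsilon^{-1}\sum_W\|u_W\|^2+\Lambda\sum_{v,k}\xi_{vk}^tD_v\xi_{vk} \tag{3.9}$$
over all decompositions $u=\sum_Wu_W+\sum_{v,k}\mathcal HU_v(\psi_k,\xi_{vk})$ with $u_W\in W$. Below, $C_\varepsilon$ and $o(1)$ may depend on $\varepsilon$, while $C$ does not.

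*Largest eigenvalue.* We have $\|\sum u_W\|^2\le C\sum\|u_W\|^2$. By (3.4), (3.6) and the orthonormality of the $\psi_k$,
$$\Bigl\|\sum_{v,k}U_v(\psi_k,\xi_{vk})\Bigr\|^2\le\sum_{v,k}\bigl(\Lambda\,\xi_{vk}^tK_v\xi_{vk}+C_\varepsilon|\xi_{vk}|^2\bigr)\le(1+o(1))\,\Lambda\sum_{v,k}\xi_{vk}^tD_v\xi_{vk}.$$
The triangle and Cauchy–Schwarz inequalities now yield
$$A\le(1+C\varepsilon+o(1))\,B. \tag{3.10}$$

*Smallest eigenvalue.* Let $\|u\|=1$ and $\bar u_v(\tau)=\omega_v^{-1}\int\alpha u\,d\vartheta$. By (3.4), $\sum_v\omega_v|\bar u_v'|_0^2\le\Lambda$. The trace theorem gives $|\bar u_v(0)|\le C$, and the inverse estimate gives $|\bar u_v(1)-u(v)|\le C$. The function
$$f_v=\bar u_v-(1-\tau)\bar u_v(0)-\tau\,\bar u_v(1)$$
lies in $H_0^1(0,1)$, and $\pi|f_v|_0\le|f_v'|_0\le|\bar u_v'|_0$. Choose $\xi_{vk}=\bigl(\int_0^1 f_v\psi_k\bigr)\mathbf 1$. The second term of (3.9) is then at most
$$\Lambda\sum_v\sigma_v|f_v|_0^2\le c_*\Lambda^2 .$$

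Put
$$u^\circ=u-\sum_vu(v)\phi_v,\qquad w=u^\circ-\sum_vU_v(Qf_v,\mathbf 1).$$
Both functions vanish at the cross points. We have $\|u^\circ\|\le C$ by (3.7). Also $\|w\|\le C_\varepsilon$, because $|\xi_{vk}|\le C\Lambda^{1/2}$ and $\|U_v(\psi_k,\mathbf 1)\|\le C_\varepsilon\Lambda^{-1/2}$. On $\mathcal A_v$, (3.2), (3.6) and (3.7) show that
$$|w|\le|u-\bar u_v|+|f_v-Qf_v|+C_\varepsilon .$$
Applying Poincaré's inequality on circles to the first term, we find
$$\int_{\mathcal A_v}w^2\rho^{-2}=\Lambda\iint w^2\,d\vartheta\,d\tau\le C\varepsilon^2\Lambda^2+C_\varepsilon\Lambda .$$

We complete the decomposition of $u$ with the components $u(v)\phi_v$, $w_e$ and $u^\circ-\mathcal Hu^\circ$. By Lemma 1, the first term of (3.9) is at most $C\varepsilon\Lambda^2+C_\varepsilon\Lambda$. Hence $B\le(c_*+C\varepsilon+o(1))\Lambda^2A$. Combine this with (3.10), let $h\to0$, and then let $\varepsilon\to0$. □

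With several rounds, words can be relayed, and condition (b) of Theorem 1 may fail. A restriction remains as long as no information can travel all the way round a ring of processors.

**Lemma 2**

*Let $\gamma\ge3$, and let $M=(M_{ij})$ be an SPD matrix with $\gamma\times\gamma$ blocks, indexed modulo $\gamma$. Consider the covering in which processor $p$ holds blocks $p$ and $p+1$. Let $\Pi_j$ be the $M$-orthogonal projector onto the vectors supported in block $j$.*

*If a free schedule with $s<\gamma$ rounds has a transfer matrix $G$ such that $\operatorname{rank}(G-\mathcal LM\mathcal L^t)\le x$, then*
$$\operatorname{rank}(\Pi_\gamma\cdots\Pi_2\Pi_1)\le C_\gamma\,x .$$

**Proof.** Let $n_j$ be the size of block $j$. Write $X\equiv Y$ if the rank of $X-Y$ is at most $x$ times a constant depending only on $\gamma$.

Processor $p$ communicates only with $p-1$ and $p+1$. We may therefore run the schedule on an infinite chain, in which processor $p\in\mathbb Z$ executes the program of processor $p$ modulo $\gamma$. Let $\tilde G$ be the transfer matrix of the chain. Denote by $\tilde G^{ij}_{pq}$ the part which maps block $j$ of the input of $q$ to block $i$ of the output of $p$.

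An entry of $G$ or $\tilde G$ is a sum of products of coefficients along paths (input, word, …, word, output). A path contains at most $s<\gamma$ words, so it cannot go round the ring. Hence
$$\tilde G^{ij}_{pp}=G^{ij}_{pp}\equiv M_{ij},\qquad \tilde G^{\gamma 1}_{\gamma 0}=0. \tag{3.11}$$

We claim that, on the chain, it hardly matters which copy of a block is used:
$$\tilde G^{ij}_{p,j-1}\equiv\tilde G^{ij}_{p,j},\qquad \tilde G^{ij}_{i-1,q}\equiv\tilde G^{ij}_{i,q}. \tag{3.12}$$

Consider first the ring. If processor $q$ has zero input, its output is $T_qy_q$, where $T_q$ is a fixed matrix and $y_q$ lists the at most $n_q+n_{q+1}$ words it receives. Under $\mathcal LM\mathcal L^t$, the copies of blocks $q$ and $q+1$ held by its neighbours act on its output through the nonsingular matrix $M[P_q,P_q]$. So $\operatorname{rank}T_q\ge n_q+n_{q+1}-x$, and therefore $\dim\ker T_q\le x$.

Now place a vector $z$ in block $j$ of processor $j-1$, the vector $-z$ in block $j$ of processor $j$, and zero elsewhere. This input lies in $\ker\mathcal L^t$. All outputs therefore vanish for $z$ in a subspace of codimension at most $x$. For such $z$ and for $q\ne j-1,j$, we have $y_q\in\ker T_q$. Thus all these $y_q$ vanish as well for $z$ in a subspace of codimension at most $(\gamma-1)x$.

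For $z$ in this subspace, nonzero words pass only between $j-1$ and $j$. By induction on the rounds, the same input on the chain produces the same words between these two processors and zero words elsewhere. All outputs of the chain then vanish, which proves the first relation in (3.12).

For the second relation, reverse all paths, so that each word travels in the opposite direction and the rounds occur in the opposite order. This is again a free schedule, with transfer matrices $G^t$ on the ring and $\tilde G^t$ on the chain. Since $\mathcal LM\mathcal L^t$ is symmetric, the first relation applies to it.

Put $Y_j=\tilde G^{j1}_{j0}$. By (3.11) and (3.12), $Y_2\equiv M_{21}$ and $Y_\gamma=0$. If the processors $p\ge j$ of the chain have zero input, their outputs are determined by the at most $n_j$ words sent from $j-1$ to $j$. For $2\le j<\gamma$, the left hand side of
$$\begin{pmatrix}\tilde G^{jj}_{j,j-1}&\tilde G^{j1}_{j0}\\ \tilde G^{j+1,j}_{j,j-1}&\tilde G^{j+1,1}_{j0}\end{pmatrix}\equiv\begin{pmatrix}M_{jj}&Y_j\\ M_{j+1,j}&Y_{j+1}\end{pmatrix}$$
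therefore has rank at most $n_j$. As $M_{jj}$ is nonsingular of order $n_j$, taking its Schur complement gives $Y_{j+1}\equiv M_{j+1,j}M_{jj}^{-1}Y_j$. Consequently
$$M_{\gamma,\gamma-1}M_{\gamma-1,\gamma-1}^{-1}\cdots M_{22}^{-1}M_{21}\equiv0 .$$
This matrix is a factor of $\Pi_\gamma\cdots\Pi_1$, because $\Pi_j=R_j^tM_{jj}^{-1}R_jM$, where $R_j$ is the restriction to block $j$. □

**THEOREM 3**

*For the model problem there are $c,h_0>0$ with the following property. Let $h<h_0$ and let $B$ be SPD. Suppose that a schedule with $s<\gamma$ rounds and excess at most $x$ has a transfer matrix $G$ such that $\operatorname{rank}(G-\mathcal LB^{-1}\mathcal L^t)\le x$. Then*
$$\kappa(B^{-1}A)\ge c\,\frac{\ln^2(1/h)}{(1+x)^2}.$$

**Proof.** *Grouping the processors.* Let $v$ be a cross point at which $\gamma$ is attained. For adjacent subdomains, let $\operatorname{cr}(p,q)$ be the signed number of crossings of the arc from $p$ to $q$ with a generic half-line issued from $v$. Give this arc the length $1-\gamma\operatorname{cr}(p,q)$. A simple cycle has winding number $0$ or $\pm1$ about $v$, and in the latter case it has at least $\gamma$ arcs. So no cycle has negative length.

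Let $\lambda(p)\in\mathbb Z$ be the least length of a walk ending at $p$. Then
$$\Delta(p,q)=\lambda(q)-\lambda(p)+\gamma\operatorname{cr}(p,q)\le1 ,$$
and $\Delta(p,q)\in\{-1,0,1\}$ by antisymmetry. Put processor $p$ in group $\lambda(p)$ modulo $\gamma$. Subdomains with a common side then lie in equal or consecutive groups. Along the cycle of subdomains around $v$, the increments $\Delta$ add up to $\pm\gamma$. Hence, for every $j$, some side $e^*_j$ ending at $v$ separates group $j-1$ from group $j$.

*Reduction to a ring.* Let block $j$ consist of the nodes of all sides between groups $j-1$ and $j$. Each of these nodes has exactly one copy in each of the two groups. Regard each group as one processor, set the inputs outside the blocks to zero, and discard the outputs outside the blocks.

The result is a schedule for the covering of Lemma 2. Its excess is at most $x+x_0$, where $x_0=\sum\nu_{v'}(\nu_{v'}-1)$, summed over all cross points $v'$, counts the words allowed for these nodes. Replace the excess words by zero. The schedule becomes free, and it is unchanged on the inputs for which these words were already zero. Its transfer matrix thus changes by a matrix of rank at most $x+x_0$.

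Lemma 2, applied to the principal submatrix of $M$ on the blocks, now provides an integer $l\le C(1+x)$ such that
$$\operatorname{rank}(\Pi_\gamma\cdots\Pi_1)<l .$$
We may assume that $l\le\Lambda$, since otherwise the assertion follows from $\kappa\ge1$.

*Test vectors.* Divide $[1/4,3/4]$ into $l$ equal intervals, and rescale a fixed smooth bump function to each of them. For $\psi$ in the span of these $l$ functions, define the vector $f_j$ by
$$f_j^tu=\int_0^1\psi(\tau)\,u|_{e_j^*}(\tau)\,d\tau\qquad(u\in V).$$
For small $h$ it is supported in block $j$, and it depends linearly on $\psi$. We can therefore choose $\psi$ with $|\psi|_0=1$ and $\Pi_\gamma\cdots\Pi_1f_1=0$. Then
$$f_1=\sum_{j=1}^\gamma\Pi_\gamma\cdots\Pi_{j+1}(I-\Pi_j)f_1 .$$
Writing $\|f\|_X^2=f^tXf$, and using $\Pi_jf_j=f_j$, we deduce
$$\|f_1\|_M\le\sum_j\|f_1-f_j\|_M . \tag{3.13}$$

By (3.5), $\|f_1-f_j\|_{A^{-1}}\le C\Lambda^{-1/2}$. Moreover $|\psi'|_0\le Cl$ and $\|\psi\|_{C^2}\le C\Lambda^{5/2}$. By (3.4) and (3.6), the function $U=U_v(\psi,\mathbf 1)$ therefore satisfies $f_1^tU\ge1/2$ and $\|U\|\le Cl\Lambda^{-1/2}$ for small $h$. Thus $\|f_1\|_{A^{-1}}\ge c\Lambda^{1/2}/l$.

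Finally, (3.13) is unaffected by a scaling of $M$, so we may assume that $\kappa^{-1}A^{-1}\le M\le A^{-1}$. It then gives $c\,\kappa^{-1/2}\Lambda^{1/2}/l\le C\Lambda^{-1/2}$, as required. □

## 4 Applications

The number $\sigma_v/4$ is the Delorme–Poljak bound [8] for the maximum cut of the cycle with weights $\alpha_j/\theta_j$. If $\nu_v$ is even, then
$$\sigma_v=4\sum_j\alpha_j/\theta_j .$$
Indeed, twice the diagonal of $K_v$ is an admissible $D$, and testing $D\ge K_v$ with $\xi_j=(-1)^j$ shows that it is optimal. On a rectangular processor grid all angles are $\pi/2$, and the coefficients cancel in $\sigma_v/\omega_v$. For any fixed coefficients we thus have
$$\kappa_1\sim\frac{16}{\pi^4}\ln^2(1/h),\qquad \kappa_2\asymp\kappa_3\asymp\ln^2(1/h),\qquad \kappa_4=O(1).$$

If $\alpha$ is constant and three subdomains meet at equal angles at each cross point, symmetry gives $D_v=\frac{9\alpha}{2\pi}I$, and $c_*=27/(4\pi^4)$.

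Suppose next that the mesh comes from uniform refinement of a fixed triangulation which resolves the subdomains. The inverse of the hierarchical basis preconditioner, without coarse solve, is a sum of matrices $zz^t$, one for each node $j$, with $z$ supported on nodes $i$ such that $J_i\subset J_j$. It is therefore free in one round. Its condition number is $O(\ln^2(1/h))$ by [18], and no free schedule with fewer than $\gamma$ rounds improves this order.

The BPX preconditioner [4] has a bounded condition number [16]. By Theorem 3, any preconditioner with this property needs at least $\gamma$ rounds, or an excess of at least $c\ln(1/h)$. The rank hypothesis in that theorem also covers the additive coarse grid correction of [15, Remark 2]. Such a correction, if its dimension is bounded, does not remove the factor $\ln^2(1/h)$ for $s<\gamma$, even when its communication is not counted.

Notay also considers interfaces which are ordered first (label $f$) rather than last (label $\ell$). This leads to
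$$\mathcal LM\mathcal L^t=\Sigma_f\hat C_1\Sigma_\ell\hat C_2\Sigma_f ,$$
where $\hat C_1,\hat C_2$ are block diagonal, and $\Sigma_f,\Sigma_\ell$ retain the diagonal blocks of $\Sigma$ and those with the given label [15, (2.14)]. For the model problem, one side labelled $f$ already forces $\kappa(B^{-1}A)\ge c/h$. The reason is the same as for Schwarz methods with minimal overlap [5].

To see this, let $p$ and $q$ own that side. The rows and columns of $\Sigma_f$ at interior nodes are those of the identity, and $(\Sigma_\ell)_{pq}=0$. So $M_{ij}=0$ whenever $i$ is interior to $\Omega_p$ and $j$ is interior to $\Omega_q$. Take about $1/h$ equally spaced points on the middle third of the side, and within distance $Ch$ of each point take one such $i$ and one such $j$. Let $f_p^tu$ and $f_q^tu$ be the means of $u$ over the two families of nodes. Local inverse estimates give $\|f_p-f_q\|_{A^{-1}}^2\le Ch$, while a fixed smooth test function gives $\|f_p+f_q\|_{A^{-1}}^2\ge c$. Since $f_p^tMf_q=0$, these two vectors have the same $M$-norm, and the bound follows.

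## 5 Parallel application of a uniform preconditioner

We now show that $\nu$ rounds suffice. The unknowns of each side are divided, without redundancy, between its two endpoints. At each cross point the energy of one subdomain is then omitted, which turns the cyclic coupling of the sides into a tridiagonal one.

**THEOREM 4**

*For the model problem there is an SPD matrix $B$, implemented by a free schedule with at most $\nu$ rounds, such that $\kappa(B^{-1}A)\le C$.*

**Proof.** *Splitting a side.* For each side $e$, fix an order $(v,v')$ of its endpoints. Let $V_e^0$ consist of the elements of $V_e$ which vanish at the nodes of both closed outer thirds of $e$. On $V_e$ define the Euclidean norm
$$|z|_e=\min\{\|u\| : u\in V,\ u=z\text{ at the nodes of }e\},$$
and let $\pi_e$ be the projector onto $V_e^0$ which is orthogonal for this norm.

Take a Lipschitz function $\chi$ equal to $1$ on the middle third of $e$ and to $0$ on all other sides. If $z\in V_e^0$ and $u$ attains the minimum, then $z=\mathcal HI_h(\chi u)$. By (3.1),
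$$\|z\|\le C|z|_e\qquad\text{for } z\in V_e^0. \tag{5.1}$$

Let $V_{e,v}$ consist of the elements of $\ker\pi_e$ which vanish at the nodes of the third next to $v'$. Let $V_{e,v'}$ consist of all elements of $V_e$ which vanish at the nodes of the third next to $v$. The intersection of these spaces lies in $V_e^0\cap\ker\pi_e=\{0\}$.

For every vertex $v$, including those on $\partial\Omega$, choose a Lipschitz function $\chi_v$ as follows. On each side ending at $v$ it equals $1$ on the near third, equals $0$ on the far third, and is affine in between. It vanishes on the other sides. These functions add up to $1$ on every side.

Let $w\in V$ vanish at the cross points, and put $w^v=\mathcal HI_h(\chi_vw)$. Then $\|w^v\|\le C\|w\|$ by (3.1). On the side $e=(v,v')$ we have
$$w_e=(w^v_e-\pi_ew^v_e)+(w^{v'}_e+\pi_ew^v_e), \tag{5.2}$$
where the two terms belong to $V_{e,v}$ and $V_{e,v'}$. Hence $V_e=V_{e,v}\oplus V_{e,v'}$. By (5.1),
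$$\|\pi_ew^v_e\|\le C|w^v_e|_e\le C\|w^v\|\le C\|w\| .$$

Let $W_v$ be the sum of the spaces $V_{e,v}$ over the sides ending at $v$. By (5.2), the component of $\mathcal Hw$ in $W_v$ differs from $w^v$ by at most $\nu$ terms of the kind just estimated. Together with (3.7), this shows that all projectors of the direct sum
$$V=V_I\ \oplus\bigoplus_{\text{cross points}}\mathbb R\phi_v\ \oplus\bigoplus_{\text{vertices}}W_v \tag{5.3}$$
are bounded in energy, uniformly in $h$.

*The preconditioner.* Let $e_1,\dots,e_k$, with $k\le\nu$, be the successive sides at a vertex $v$, where $e_j$ is common to processors $p_{j-1}$ and $p_j$. These processors are distinct, except that $p_0=p_k$ when $v$ is a cross point.

Let $B$ be block diagonal, as a quadratic form, with respect to (5.3). On $W_v$, for $v$ a cross point, it is the form $a-a_{p_0}$. On all other summands it is $a$. By (3.3) and the stability of (5.3), $B$ is SPD and $\kappa(B^{-1}A)\le C$.

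*The schedule.* The matrix $B^{-1}$ is a sum of one term for each summand of (5.3). The terms for $V_I$ and the $\phi_v$ are applied as in Theorem 2.

The term for $W_v$ is $ZS^{-1}Z^t$, where $Z=(Z_1,\dots,Z_k)$, the columns of $Z_j$ are a basis of $V_{e_j,v}$, and $S$ is the matrix of the chosen form. This matrix is block tridiagonal, because at a cross point only the omitted subdomain couples $e_1$ with $e_k$. Furthermore $Z_j^tr=b_j^-+b_j^+$, where $b_j^-$ is computed locally by $p_{j-1}$ and $b_j^+$ by $p_j$.

The pivots of block elimination from the two ends are computed in advance:
$$F_1=S_{11},\qquad F_{j+1}=S_{j+1,j+1}-S_{j+1,j}F_j^{-1}S_{j,j+1},$$
$$\bar F_k=S_{kk},\qquad \bar F_{j-1}=S_{j-1,j-1}-S_{j-1,j}\bar F_j^{-1}S_{j,j-1}.$$
The following two sweeps are then run simultaneously, and at all vertices at once.

> *In round $j$, processor $p_{j-1}$ sends $y_j$ to $p_j$, where*
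> $$y_1=b_1^-,\qquad y_{j+1}=b_{j+1}^--S_{j+1,j}F_j^{-1}(y_j+b_j^+).$$
> *In round $k+1-j$, processor $p_j$ sends $\bar y_j$ to $p_{j-1}$, where*
> $$\bar y_k=b_k^+,\qquad \bar y_{j-1}=b_{j-1}^+-S_{j-1,j}\bar F_j^{-1}(\bar y_j+b_j^-).$$

Each message uses only local data and a message from the preceding round. Eliminating all blocks but the $j$th from $S\zeta=Z^tr$ leaves the right hand side $y_j+\bar y_j$, so that
$$\zeta_j=(S^{-1})_{jj}\,(y_j+\bar y_j).$$
After $k$ rounds both owners of $e_j$ can therefore form their part of $Z_j\zeta_j$. This vector vanishes on all other processors.

The side $e=(v,v')$ carries $\dim V_{e,v}+\dim V_{e,v'}=\dim V_e$ words in each direction, one for each of its nodes. Adding one word for each common cross point, processor $p$ sends exactly $\#(P_p\cap P_q)$ words to processor $q$. The schedule is thus free. □

## References

[1] S. A. Andersson and M. D. Perlman, *Lattice models for conditional independence in a multivariate normal distribution*, Ann. Statist., 21 (1993), pp. 1318–1358.

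[2] D. Angluin, *Local and global properties in networks of processors*, in Proc. 12th ACM Symposium on Theory of Computing, 1980, pp. 82–93.

[3] J. H. Bramble, J. E. Pasciak, and A. H. Schatz, *The construction of preconditioners for elliptic problems by substructuring. I*, Math. Comp., 47 (1986), pp. 103–134.

[4] J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.

[5] S. C. Brenner, *Lower bounds for two-level additive Schwarz preconditioners with small overlap*, SIAM J. Sci. Comput., 21 (2000), pp. 1657–1669.

[6] S. C. Brenner and Q. He, *Lower bounds for three-dimensional nonoverlapping domain decomposition algorithms*, Numer. Math., 93 (2003), pp. 445–470.

[7] S. C. Brenner and L.-Y. Sung, *Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions*, Math. Comp., 69 (2000), pp. 1319–1339.

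[8] C. Delorme and S. Poljak, *Laplacian eigenvalues and the maximum cut problem*, Math. Programming, 62 (1993), pp. 557–574.

[9] M. J. Gander and F. Kwok, *Optimal interface conditions for an arbitrary decomposition into subdomains*, in Domain Decomposition Methods in Science and Engineering XIX, Springer, 2011, pp. 101–108.

[10] G. Haase, *Parallel incomplete Cholesky preconditioners based on the non-overlapping data distribution*, Parallel Computing, 24 (1998), pp. 1685–1703.

[11] G. Haase, U. Langer, and A. Meyer, *The approximate Dirichlet domain decomposition method. Part I: An algebraic approach*, Computing, 47 (1991), pp. 137–151.

[12] S. Haney, M. Liaee, B. M. Maggs, D. Panigrahi, R. Rajaraman, and R. Sundaram, *Retracting graphs to cycles*, in Proc. 46th International Colloquium on Automata, Languages, and Programming, 2019.

[13] M. Magolu monga Made and H. A. van der Vorst, *Parallel incomplete factorizations with pseudo-overlapped subdomains*, Parallel Computing, 27 (2001), pp. 989–1008.

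[14] F. Nataf, F. Rogier, and E. de Sturler, *Optimal interface conditions for domain decomposition methods*, Tech. Rep. 301, CMAP, École Polytechnique, 1994.

[15] Y. Notay, *Parallel implementation of preconditioned iterative schemes by means of overlapping decomposition*, Report GANMN 95-04, Université Libre de Bruxelles, 1995.

[16] P. Oswald, *Multilevel Finite Element Approximation*, Teubner, Stuttgart, 1994.

[17] A. Toselli and O. Widlund, *Domain Decomposition Methods – Algorithms and Theory*, Springer, Berlin, 2005.

[18] H. Yserentant, *On the multi-level splitting of finite element spaces*, Numer. Math., 49 (1986), pp. 379–412.
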